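# BI-LIPSCHITZ COMPLETE INVARIANTS OF EUCLIDEAN GRAPHS IN FIXED AND UNBOUNDED DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Euclidean graph has $m$ unordered vertices in $\mathbb R^n$ joined by straight edges. The known complete and Lipschitz continuous invariant of such graphs under rigid motion needs time exponential in $n$, and its inverse is not Lipschitz. We construct complete invariants that are Lipschitz in both directions. The first has distortion $O(m^2)$ in all dimensions. It is computed in time linear in $n$ and quasi-polynomial in $m$, and in polynomial time for connected graphs of bounded degree. The second has distortion $O(m)$ in every fixed dimension. Both exponents are optimal unless the distance to a lattice can be approximated within a polynomial factor in quasi-polynomial time. A third invariant takes polynomial time for all graphs in a fixed dimension, has a faster metric than the known invariant, and has local distortion independent of $m$.

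## 1 MOTIVATION, THE STABLE INVERSION PROBLEM, AND CONTRIBUTIONS

Molecules and mechanical frameworks are modelled by points with straight connections. A *Euclidean graph* $G\subset\mathbb R^n$ is a simple abstract graph $\Gamma$ on a set $V$ of $m\ge2$ unordered vertices, together with distinct positions $p_v\in\mathbb R^n$. Its *separation* $\mathrm{sep}(G)$ is the least distance between two vertices. We write $G\cong F$ if a rigid motion $f\in\mathrm{SE}(n)$ takes the vertices and edges of $G$ to those of $F$.

Measured positions are inexact, so one needs to know how far two graphs are from being equivalent. If $F$ has positions $p'_v$, the *root-mean-square deviation* and the *bottleneck distance* are
$$\rho_2(G,F)=\min_{\pi,f}\Big(\frac1m\sum_v|f(p_v)-p'_{\pi(v)}|^2\Big)^{1/2},\qquad \rho_\infty(G,F)=\min_{\pi,f}\max_v|f(p_v)-p'_{\pi(v)}|.$$
Here $f\in \mathrm{SE}(n)$, and $\pi$ runs over the isomorphisms of the abstract graphs. If such $\pi$ exists, we call $G,F$ *combinatorially isomorphic*; otherwise both distances are infinite. Always $\rho_2\le\rho_\infty\le\sqrt m\,\rho_2$.

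Our starting point is the Nested Centered Distribution (NCD) of the paper [NCD]. By Theorem 4.7 there, it is a complete invariant computable in time $O(n^2m^{n+1})$. Its metric NBM is at most $2\rho_\infty$ and is computable in time $O(m^{2n+1.5}\log^{n+1}m)$. These exponents grow with $n$. There is also no reverse inequality, even locally.

**Example 1.1** (NCD has no Lipschitz inverse). For $0\le h\le1$, let $G_h\subset\mathbb R^2$ have the vertices $(\pm2,h),(\pm1,-h)$ and no edges. The metric NBM compares distances between vertices, distances to the center of mass, and normalized squared areas of triangles. All of these differ by $O(h^2)$ between $G_h$ and $G_0$. But $G_0$ lies in a line, and the root-mean-square distance from $G_h$ to any line is at least $h$. So $\rho_2(G_h,G_0)\ge h$, while $\mathrm{NBM}=O(h^2)$. ∎

We therefore add condition (d) below to Problem 1.1 of [NCD].

**Problem 1.2** (stably invertible invariants). *Find an invariant $I$ of Euclidean graphs and a metric $d$ on its values with the following properties.*

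*(a) Completeness: $I(G)=I(F)$ exactly when $G\cong F$.*

*(b) Lipschitz continuity: $d(I(G),I(F))\le2\rho_\infty(G,F)$.*

*(c) Invertibility: a graph equivalent to $G$ can be recovered from $I(G)$.*

*(d) Stable inversion: for $\rho=\rho_2$ or $\rho=\rho_\infty$, all combinatorially isomorphic $G,F$ satisfy $c_1\rho(G,F)\le d(I(G),I(F))\le c_2\rho(G,F)$, where the* distortion *$c_2/c_1$ is as small as possible.*

*(e) Computability: $I$, $d$ and the recovery have efficient algorithms.* ∎

**The main contribution** is Theorem 4.3, which improves Theorem 4.7 of [NCD] in three ways.

- In all dimensions, it replaces the exponent $2n+1.5$ by a power of $\log m$, or by a constant for connected graphs of bounded degree, and achieves distortion $O(m^2)$.
- In a fixed dimension, it achieves distortion $O(m)$.
- For all graphs in a fixed dimension, it keeps conditions (a)–(c), lowers the time for the metric to $O(m^{2n})$, and adds a local inverse bound independent of $m$.

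Theorem 5.1 shows that both distortion exponents are optimal under a standard lattice assumption. It also shows that any polynomial distortion for all graphs requires solving graph isomorphism.

## 2 PAST WORK ON COMPLETE AND BI-LIPSCHITZ INVARIANTS

**Ordered clouds.** The square root of the Gram matrix is a bi-Lipschitz invariant of ordered points under $\mathrm O(n)$; see Balan & Dock (2022) and Derksen (2024). The upper bound is an inequality of Araki & Yamagami (1981). Blum-Smith et al. (2025) also treat $\mathrm{SO}(n)$, weighting the orientation by the least singular value. We use both ideas.

**Unordered clouds and graphs.** Widdowson & Kurlin (2023) gave complete Lipschitz invariants of clouds, and [NCD] extended them to graphs. Delle Rose et al. (2023) and Dym et al. (2026) prove completeness of message-passing methods for clouds. Cahill et al. (2024) develop a general theory of bi-Lipschitz invariants. Sverdlov et al. (2025) study bi-Lipschitz models for clouds and observe the failure of pairwise distances that underlies Example 1.1. Kurlin et al. (2026) approximate an edit-type distance between graphs in fixed positions. We know of no earlier invariant of Euclidean graphs with polynomial distortion and quasi-polynomial time in unbounded dimension.

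**Exact isomorphism.** Congruence of clouds is fixed-parameter tractable in the dimension (Evdokimov & Ponomarenko, 1997; Arvind & Rattan, 2016). In unbounded dimension it is as hard as graph isomorphism; see Dym & Lipman (2017). Graphs have canonical labelings computable in quasi-polynomial time (Babai, 2019), and in polynomial time for bounded degree (Luks, 1982; Babai & Luks, 1983). These results provide no continuous metric. We use the canonical labelings as subroutines.

**Grids and frames.** Shifted grids are a classical tool (Hochbaum & Maass, 1985; Indyk & Thaper, 2003). Weights that vanish before a frame degenerates appear in Pozdnyakov & Ceriotti (2023) and Dym et al. (2024). The strength of a simplex in Widdowson & Kurlin (2023) plays a similar role. Our poses follow this approach.

**Hardness.** Bürgisser et al. (2024) reduce the closest vector problem to distances between orbits of torus actions, which is the closest precedent for Theorem 5.1. Our encoding of linear equations by graphs is a variant of that of Cai et al. (1992). Sharp exponents require an encoding of residues modulo $q$ by only about $q$ or $\sqrt q$ vertices.

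## 3 THREE COMPLETE INVARIANTS FROM GRIDS AND POSES

Every graph is translated so that $\sum_vp_v=0$. We write $a_+=\max(a,0)$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are the entrywise $\ell_1,\ell_2,\ell_\infty$ norms, and $\|\cdot\|$ is the operator norm.

Table 1: The invariants defined in this section.

| acronym | name | definition |
|---|---|---|
| GD | Grid Distribution of an array | 3.1 |
| OGD | Oriented Grid Distribution | 3.3 |
| PGD | Posed Grid Distribution | 3.5 |
| SPD | Separated Pose Distribution | 3.5 |

An *array* on an abstract graph $\Gamma$ is a real matrix $x$ indexed by $V\times V$ or by $V\times\{1,\dots,k\}$. Graph isomorphisms act on arrays by relabeling vertices. Let $N$ be the number of entries of $x$, and let $x^*\in\mathbb R^N$ list them in increasing order. A *difference* of $x$ is the absolute difference of two entries. A *scale* is a number $t=2^j$ with $j\in\mathbb Z$. The tent function
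$$\tau_t(a)=\big(t-|a-\tfrac32t|\big)_+$$
is 1-Lipschitz, is at most $t$, is at least $t/2$ on $[t,2t]$, and vanishes outside $(t/2,5t/2)$.

**Definition 3.1** (Grid Distribution GD). For a scale $t$ and a shift $u\in[0,1)$, let $Z_{t,u}(x)=\lfloor x/t+u\rfloor$, taken entrywise with the same $u$. The isomorphism class of $(\Gamma,Z_{t,u}(x))$ is called a *pattern*. Let $\mu_t(x)$ be the probability distribution of this pattern for uniform $u$. Let $\omega_t(x)$ be the maximum of $\tau_t(a)$ over all differences $a$ of $x$. The *Grid Distribution* $\mathrm{GD}(x)$ consists of $x^*$ and the measures $\omega_t(x)\mu_t(x)$ for all scales $t$. ∎

Only finitely many of these measures are nonzero. Each has at most $N+1$ atoms, because every entry of $Z_{t,u}(x)$ jumps at most once as $u$ grows. So GD is a finite object and is computed without sampling.

**Example 3.2.** Let $\Gamma$ be one edge and $x=(0,3)$. The nonzero weights are $\omega_2=2$ and $\omega_4=1$. At scale 2, the patterns $(0,1)$ and $(0,2)$ each have probability $1/2$. At scale 4, the patterns $(0,0)$ and $(0,1)$ have probabilities $1/4$ and $3/4$. ∎

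For an $m\times n$ matrix $X$, put $S(X)=\sqrt{XX^T}$ and $\sigma(X)=\min_{|e|=1}|Xe|$.

**Definition 3.3** (Oriented Grid Distribution OGD). Let $X$ have the rows $p_v$, and regard $S=S(X)$ as an array on $\Gamma$. Set
$$\theta=\frac{\sigma(X)}{8m},\qquad \omega_t^+(G)=\min\big\{\max(\omega_t(S),\tau_t(\theta)),\ (8\theta-7t)_+\big\}.$$
Suppose $\omega_t^+(G)>0$, so that $\sigma(X)>7mt$. For the symmetric matrix $Z=Z_{t,u}(S)$, let $U(Z)\subset\mathbb R^V$ be the sum of the eigenspaces with eigenvalues greater than $m$. By Lemma B.2, the columns of $X$ project orthogonally to a basis of $U(Z)$, which defines an orientation $o$ of $U(Z)$.

The isomorphism class of $(\Gamma,Z,o)$ is an *oriented pattern*. Let $\mu_t^+(G)$ be its distribution for uniform $u$. The *Oriented Grid Distribution* $\mathrm{OGD}(G)$ consists of $\mathrm{GD}(S)$ and the measures $\omega_t^+(G)\mu_t^+(G)$, read as zero when $\omega_t^+(G)=0$. ∎

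In a fixed dimension, the $m^2$ entries of $S$ can be replaced by $O(m)$ coordinates.

**Definition 3.4** (pose and its weight). Let $A=(a_1,\dots,a_k)$ be a sequence of vertices of *order* $0\le k\le n-1$. Put $W_j=\mathrm{span}(p_{a_1},\dots,p_{a_j})$, with $W_0=0$, and
$$h_j=\mathrm{dist}(p_{a_j},W_{j-1}),\qquad r_j=\max_v\mathrm{dist}(p_v,W_{j-1}),$$
$$w_A=\min\{r_1,\ 2h_1-r_1,\ \dots,\ 2h_k-r_k\}.$$
If $w_A>0$, the Gram–Schmidt process turns $p_{a_1},\dots,p_{a_k}$ into orthonormal vectors $e_1,\dots,e_k$. The *pose* $x^A$ is the array with the rows
$$x^A_v=(\langle p_v,e_1\rangle,\dots,\langle p_v,e_k\rangle,\ \mathrm{dist}(p_v,W_k))\in\mathbb R^{k+1}.$$
If $k=n-1$, the last coordinate is replaced by $\langle p_v,e_n\rangle$, where $e_1,\dots,e_n$ is a positively oriented orthonormal basis. Let $\mathrm{sep}(x^A)$ be the least distance between the rows of two different vertices. ∎

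**Definition 3.5** (invariants PGD and SPD). A *record* is a triple of an order, a positive weight, and a content. The *Posed Grid Distribution* $\mathrm{PGD}(G)$ is the set of records
$$(k,\ w_A,\ \mathrm{GD}(x^A)).$$
The *Separated Pose Distribution* $\mathrm{SPD}(G)$ is the set of records
$$\big(k,\ \min\{w_A,\tfrac12\mathrm{sep}(x^A)\},\ [\Gamma,x^A]\big).$$
In each case $A$ runs over all sequences for which the weight is positive. The isomorphism class $[\Gamma,x^A]$ is stored by ordering the vertices lexicographically by their rows, which are distinct. ∎

## 4 BI-LIPSCHITZ METRICS AND THE MAIN THEOREM

**Definition 4.1** (metrics on GD and OGD). For arrays $x,y$ of the same shape, set
$$D(x,y)=\max\Big\{\|x^*-y^*\|_\infty,\ \max_t\|\omega_t(x)\mu_t(x)-\omega_t(y)\mu_t(y)\|_1\Big\}.$$
For graphs $G,F$ with coordinate matrices $X,Y$, set
$$d_O(G,F)=\frac1{3m^{3/2}}\max\Big\{D(S(X),S(Y)),\ \max_t\|\omega^+_t(G)\mu^+_t(G)-\omega^+_t(F)\mu^+_t(F)\|_1\Big\}.\qquad∎$$

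The next metric allows a record to stay unmatched at the cost of its weight, as is done for points near the diagonal of a persistence diagram.

**Definition 4.2** (metrics on PGD and SPD). For poses of equal order, let $\beta(x,y)=\min_\pi\max_v|x_v-y_{\pi(v)}|$. The minimum is over graph isomorphisms and is infinite if there are none. Compare contents by $b=D/(3mn)$ for PGD, and by $b=\beta$ for SPD.

Two records are *$\delta$-partners* if their orders agree, their weights differ by at most $\delta$, and their contents have $b\le\delta$. For two sets of records, let $H$ be the least $\delta\ge0$ such that every record of weight greater than $\delta$ in either set has a $\delta$-partner in the other. Define $d_P(G,F)$ and $d_S(G,F)$ as $5^{1-n}H$ for PGD and SPD, respectively. ∎

We count operations on real numbers. As in [NCD], these include square roots and diagonalization of symmetric matrices. For GD and OGD we also use $\lfloor a\rfloor$ and $\lfloor\log_2a\rfloor$. Remark C.4 treats bit complexity. *Quasi-polynomial* means $\exp((\log m)^{O(1)})$.

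**Theorem 4.3** (solutions to Problem 1.2). *Let $G,F\subset\mathbb R^n$ be Euclidean graphs on $m\ge2$ vertices.*

*(a) Each of* OGD, PGD, SPD *is a complete invariant under $\mathrm{SE}(n)$ from which the graph can be reconstructed. The functions $d_O,d_P,d_S$ are metrics on the values of these invariants.*

*(b) If $G,F$ are combinatorially isomorphic, then*
$$\frac{\rho_2(G,F)}{207\,m^2}\le d_O(G,F)\le\sqrt2\,\rho_2(G,F).$$
*The invariant* OGD*, its metric and the reconstruction take time $O(m^2n)+\exp((\log m)^{O(1)})$, with constants independent of $n$. For connected graphs of bounded degree, the time is $O(m^2n)+m^{O(1)}$.*

*(c) If $G,F$ are combinatorially isomorphic, then*
$$\frac{\rho_\infty(G,F)}{32\cdot5^{n-1}n^{3/2}\,m}\le d_P(G,F)\le2\rho_\infty(G,F).$$
*For fixed $n$, the invariant* PGD*, its metric and the reconstruction take quasi-polynomial time, and polynomial time for graphs of bounded degree.*

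*(d) For all $G,F$,*
$$\frac{\min\{\rho_\infty(G,F),\ \mathrm{sep}(G)\}}{4\cdot5^{n-1}}\le d_S(G,F)\le2\rho_\infty(G,F).$$
*For fixed $n$, the invariant* SPD *and the reconstruction take time $O(m^{n+1})$, and the metric takes time $O(m^{2n})$.* ∎

The proof is in Appendices A–C. The idea is that a small perturbation changes the rounded array for only a few shifts. Conversely, close distributions share a pattern, and a shared pattern supplies one vertex bijection that matches all edges exactly and all entries approximately.

Table 2: Inverse bounds and the total time for comparing two graphs.

| invariant | dimension | distortion | all graphs | connected, bounded degree |
|---|---|---|---|---|
| NCD | fixed | infinite already for $n=2$ | $O(m^{2n+1.5}\log^{n+1}m)$ | the same |
| SPD | fixed | $O(1)$ if $\rho_\infty\le\mathrm{sep}(G)$ | $O(m^{2n})$ | the same |
| PGD | fixed | $O(m)$ | quasi-polynomial | polynomial |
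| OGD | arbitrary | $O(m^2)$ | $O(m^2n)$ + quasi-polynomial | polynomial in $m,n$ |

**Example 4.4** (graphs in $\mathbb R^3$). If $100\,d_S(G,F)<\mathrm{sep}(G)$, then a rigid motion and a graph isomorphism bring every vertex of $G$ within $100\,d_S(G,F)$ of its image in $F$, for any number of vertices. The metric $d_S$ takes time $O(m^6)$, against $O(m^{7.5}\log^4m)$ for NBM. ∎

## 5 OPTIMALITY, LIMITATIONS, AND SIGNIFICANCE

An instance of the gap closest vector problem $\mathrm{CVP}_c$ consists of a nonsingular matrix $B\in\mathbb Z^{k\times k}$, a target $y\in\mathbb Z^k$ and an integer $r\ge1$, of total bit length $\ell$. One must distinguish $\mathrm{dist}(y,B\mathbb Z^k)\le r$ (YES) from $\mathrm{dist}(y,B\mathbb Z^k)>\ell^cr$ (NO).

For entries with $k^{O(1)}$ bits, the gap $\ell^c$ is polynomial in $k$. The known algorithms for such gaps take time exponential in $k$, and the assumed hardness of these problems is a basis of lattice cryptography (Micciancio & Regev, 2009).

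An invariant of distortion $K$ gives an approximation of $\rho$ within the factor $K$. The next theorem therefore applies to every invariant and metric.

**Theorem 5.1** (lower bounds). *Fix $0<\varepsilon<1$ and $\rho\in\{\rho_2,\rho_\infty\}$. Consider pairs of combinatorially isomorphic Euclidean graphs with rational coordinates. There are a constant $c=c(\varepsilon)$ and polynomial-time reductions*

*(a) from graph isomorphism to approximating $\rho$ within any fixed polynomial factor in $m$, in any fixed dimension $n\ge1$;*

*(b) from $\mathrm{CVP}_c$ to approximating $\rho$ within $O(m^{2-\varepsilon})$, when $n$ is part of the input;*

*(c) from $\mathrm{CVP}_c$ to approximating $\rho$ within $O(m^{1-\varepsilon})$, in any fixed dimension $n\ge2$.*

*In (b) and (c), the graphs are connected and their degrees are bounded by an absolute constant.* ∎

The proof is in Appendix D. By part (a), polynomial time for all graphs in Theorem 4.3(b) or (c) would put graph isomorphism in P. The best bound we know for that problem is $m^{o(\log m)}$ (Hajiaghayi & JafariRaviz, 2026). For the same reason, the separation cannot be removed from Theorem 4.3(d) in polynomial time unless graph isomorphism is in P.

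If no $\mathrm{CVP}_c$ has a quasi-polynomial algorithm, then the best distortion exponent attainable in quasi-polynomial time is exactly 2 for $\rho_2$ in unbounded dimension, and exactly 1 for $\rho_\infty$ in each fixed dimension $n\ge2$. For connected graphs of a sufficiently large bounded degree, the same statement holds with polynomial time throughout.

**Limitations.** The optimality is conditional, whereas Theorems 4.3 and 5.1 are not. For $\rho_\infty$ in unbounded dimension, OGD gives distortion $O(m^{5/2})$, so we locate that exponent only between $2$ and $5/2$. Our metrics compare graphs with equal numbers of vertices. We have not optimized the polynomial running times or performed experiments.

## REFERENCES

- [NCD] *Complete and Lipschitz continuous invariants of graphs under geometric isomorphism in $\mathbb R^n$.* Anonymous manuscript.
- H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.
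- V. Arvind, G. Rattan. The parameterized complexity of geometric graph isomorphism. *Algorithmica* 75, 2016.
- L. Babai. Canonical form for graphs in quasipolynomial time. *STOC*, 2019.
- L. Babai, E. Luks. Canonical labeling of graphs. *STOC*, 1983.
- R. Balan, C. Dock. Lipschitz analysis of generalized phase retrievable matrix frames. *SIAM J. Matrix Anal. Appl.* 43, 2022.
- B. Blum-Smith, H. Derksen, D. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.
- P. Bürgisser, M. L. Doğan, V. Makam, M. Walter, A. Wigderson. Complexity of robust orbit problems for torus actions and the abc-conjecture. arXiv:2405.15368, 2024.
- J. Cahill, J. Iverson, D. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.* 72, 2024.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
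- V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. arXiv:2303.12853, 2023.
- H. Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. Preprint, 2024.
- N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- N. Dym, Y. Lipman. Exact recovery with symmetries for Procrustes matching. *SIAM J. Optim.* 27, 2017.
- S. Evdokimov, I. Ponomarenko. On the geometric graph isomorphism problem. *J. Pure Appl. Algebra* 117–118, 1997.
- M. Hajiaghayi, M. JafariRaviz. Deterministic graph isomorphism in $n^{o(\log n)}$ time. arXiv:2612.39483, 2026.
- D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.
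- P. Indyk, N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
- V. Kurlin, S. Majhi, C. Wenk. Approximating the geometric graph distance: a metric relaxation, an approximation scheme, and hardness. arXiv:2612.02301, 2026.
- E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.* 25, 1982.
- R. Mathon. A note on the graph isomorphism counting problem. *Inform. Process. Lett.* 8, 1979.
- D. Micciancio, O. Regev. Lattice-based cryptography. In *Post-Quantum Cryptography*, Springer, 2009.
- S. Pozdnyakov, M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. *NeurIPS*, 2023.
- Y. Sverdlov, E. Rosen, N. Dym. Toward bilipshiz geometric models. arXiv:2511.11735, 2025.
- D. Widdowson, V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

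## A TWO-SIDED BOUNDS AND ALGORITHMS FOR GRID DISTRIBUTIONS

**Lemma A.1** (upper bound). *Let $x,y$ be arrays on the same graph. The shifts $u$ with $Z_{t,u}(x)\ne Z_{t,u}(y)$ have measure at most $\|x-y\|_1/t$, and $D(x,y)\le3\|x-y\|_1$.*

***Proof.*** For one entry $i$, the two roundings differ on a set of measure at most $|x_i-y_i|/t$. Summing over $i$ proves the first claim, and so $\|\mu_t(x)-\mu_t(y)\|_1\le2\|x-y\|_1/t$.

Every difference changes by at most $\|x-y\|_1$, hence so does $\omega_t$. For probability measures $\mu,\mu'$ and weights $\omega,\omega'\in[0,t]$,
$$\|\omega\mu-\omega'\mu'\|_1\le|\omega-\omega'|+t\|\mu-\mu'\|_1.\tag{1}$$
This bounds the term of each scale by $3\|x-y\|_1$. Finally, $\|x^*-y^*\|_\infty\le\|x-y\|_\infty$. □

**Lemma A.2** (a shared pattern). *Suppose that $\|x^*-y^*\|_\infty\le\delta$, that $x$ has no difference in the open interval $(4\delta,t)$, and that $Z_{t,u}(x)=Z_{t,u'}(y)=Z$ for some shifts $u,u'$. Then $\|x-y\|_\infty\le5\delta$.*

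*If $x$ has no difference in $(0,t)$, then $x$ is recovered from $Z_{t,u}(x)$ and $x^*$ by sorting.*

***Proof.*** Rounding is monotone. So each level set of $Z$ occupies an interval of positions in $x^*$, and the same interval in $y^*$. For an entry $i$, there are thus a position $l$ and an entry $j$ in the level set of $i$ with $y_i=y^*_l$ and $x_j=x^*_l$.

Since $Z_i=Z_j$, we have $|x_i-x_j|<t$, hence $|x_i-x_j|\le4\delta$. Therefore $|x_i-y_i|\le4\delta+|x_l^*-y_l^*|\le5\delta$.

In the last claim, $x$ is constant on each level set, and its value is read from the corresponding interval of $x^*$. □

**Lemma A.3** (lower bound). *Let $x,y$ be arrays on $\Gamma,\Gamma'$, and let $\delta=D(x,y)$. Suppose that $x$ has a difference greater than $4\delta$, or that $\Gamma,\Gamma'$ are isomorphic. Then there is an isomorphism $\Gamma\to\Gamma'$ under which $\|x-y\|_\infty\le5\delta$.*

*If $x$ is not constant, then $(\Gamma,x)$ is recovered from $\mathrm{GD}(x)$ up to isomorphism in polynomial time.*

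***Proof.*** If all differences of $x$ are at most $4\delta$, every isomorphism works, because each entry of $y$ is within $\delta$ of some entry of $x$.

Otherwise, let $a$ be the least difference greater than $4\delta$, and choose the scale with $t\le a<2t$. Then $\omega_t(x)\ge t/2>a/4>\delta$. The measures $\omega_t(x)\mu_t(x)$ and $\omega_t(y)\mu_t(y)$ are at distance at most $\delta$, so they have a common atom. This pattern gives an isomorphism to which Lemma A.2 applies.

For the recovery, the same choice with $\delta=0$ shows that the least scale with $\omega_t(x)>0$ is at most the least positive difference. Apply Lemma A.2 to any pattern at that scale. □

We use the following published results.

1. A graph on $m$ vertices with colored vertices and colored pairs can be canonically labeled in quasi-polynomial time (Babai, 2019).
2. For vertex-colored graphs of bounded degree, a canonical labeling and generators of the automorphism group can be found in polynomial time. If the graph is connected, the stabilizer of a vertex has composition factors of bounded order (Luks, 1982; Babai & Luks, 1983).
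3. A string can be brought to a canonical form in polynomial time under a given permutation group whose composition factors have bounded order (Babai & Luks, 1983).

**Lemma A.4** (time). *$\mathrm{GD}(x)$ is computed by $N^{O(1)}$ operations and $O(N^2\log N)$ canonical labelings of patterns, after which $D$ takes time $N^{O(1)}$. Each labeling takes quasi-polynomial time. It takes polynomial time if $\Gamma$ has bounded degree and either $\Gamma$ is connected or $x$ is indexed by $V\times\{1,\dots,k\}$.*

***Proof.*** Every positive difference lies in $[g,Ng]$ for one of the $N-1$ gaps $g$ between consecutive entries of $x^*$. So only $O(N\log N)$ scales have positive weight. At each of them, sort the at most $N$ shifts at which the rounding changes. Label the resulting patterns canonically, and add the lengths of the shift intervals that give equal patterns. The metric is computed by merging two such lists.

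For labeling, treat the integer entries as colors, replacing them by their ranks and storing their values separately. Result 1 covers the general case. Result 2 covers arrays indexed by $V\times\{1,\dots,k\}$, whose rows are vertex colors.

Now let $\Gamma$ be connected of bounded degree, with $Z$ indexed by $V\times V$. For each root vertex, label the rooted graph canonically and find its automorphism group. Apply result 3 to the string $Z$ under this group. The least outcome over all roots is a canonical form of $(\Gamma,Z)$. □

## B PROOFS FOR THE INVARIANT OGD IN ALL DIMENSIONS

**Lemma B.1** (known bounds for $S$). *All $m\times n$ matrices $X,Y$ satisfy*
$$\min_{Q\in\mathrm O(n)}\|XQ-Y\|_F\le\|S(X)-S(Y)\|_F\le\sqrt2\,\|X-Y\|_F.$$

***Proof.*** The right inequality is the theorem of Araki & Yamagami (1981). For the left one, polar decompositions give $S(X)=PX^T$ and $S(Y)=YP'^T$ with $\|P\|,\|P'\|\le1$. Hence $\mathrm{tr}(S(X)S(Y))=\mathrm{tr}(P'^TPX^TY)$ is at most the sum of the singular values of $X^TY$, which equals $\max_Q\mathrm{tr}(Q^TX^TY)$. Expand both squared norms and use $\|S(X)\|_F=\|X\|_F$ and $\|S(Y)\|_F=\|Y\|_F$. □

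**Lemma B.2** (stable orientation). *Let $\sigma(X)>7mt$ and $Z=Z_{t,u}(S(X))$. Then $\dim U(Z)=n$. For every $X'$ with $\|X'-X\|_F\le2mt$, the columns of $X'$ project to a basis of $U(Z)$, and all these bases have the same orientation.*

***Proof.*** The entries of $tZ-S(X)$ lie in $(-t,t)$, so $\|tZ-S(X)\|_F<mt$. The matrix $S(X)$ has $n$ eigenvalues greater than $7mt$, and the others are zero. By Weyl's inequality, $tZ$ has $n$ eigenvalues greater than $6mt$, and the others lie in $(-mt,mt)$. So $\dim U(Z)=n$, and the projection $P$ onto $U(Z)^\perp$ satisfies $\|tPZ\|<mt$.

For $X'$ as in the statement, $\sigma(X')>5mt$, and Lemma B.1 gives
$$\|PS(X')\|\le\|tPZ\|+\|tZ-S(X)\|+\|S(X)-S(X')\|<(2+2\sqrt2)mt.$$
A unit vector $c$ in the column space of $X'$ equals $S(X')g$ for some $g$ with $|g|\le1/\sigma(X')$. Hence $|Pc|<(2+2\sqrt2)/5<1$. The projection to $U(Z)$ is therefore injective on this $n$-dimensional space. The orientation is constant because the ball of admissible $X'$ is connected. □

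***Proof of Theorem 4.3(b), and of (a) for OGD.*** Replacing $X$ by $XQ$ with $Q\in\mathrm{SO}(n)$ preserves $S$, $\theta$ and the orientations. Relabeling vertices preserves all isomorphism classes. So OGD is an invariant. The function $d_O$ is a norm of the difference of two values of OGD, hence a metric on these values.

Write $S=S(X)$, $S'=S(Y)$ and $\delta=3m^{3/2}d_O(G,F)$. Below, $\theta$ refers to $G$.

*Upper bound.* The optimal translation for $\rho_2$ matches the centers of mass. So we may relabel and rotate $F$ to get $\phi:=\|X-Y\|_F=\sqrt m\,\rho_2$. Then
$$\|S-S'\|_1\le m\|S-S'\|_F\le\sqrt2\,m\phi,$$
and $D(S,S')\le3\sqrt2\,m\phi$ by Lemma A.1. Also $|\sigma(X)-\sigma(Y)|\le\phi$, so $|\omega_t^+(G)-\omega_t^+(F)|\le\sqrt2\,m\phi$. The oriented term at a scale $t$ falls into one of three cases.

- If one weight is zero, the term equals the difference of the weights.
- If $\phi>2mt$, the term is at most $2t<\phi$.
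- Otherwise, Lemma B.2 shows that every shift with $Z_{t,u}(S)=Z_{t,u}(S')$ gives equal oriented patterns. By Lemma A.1 and (1), the term is at most $3\sqrt2\,m\phi$.

Thus $\delta\le3\sqrt2\,m^{3/2}\rho_2$, which is the upper bound.

*Lower bound.* Assume that $G,F$ are combinatorially isomorphic or that $\delta=0$. We show that
$$\sqrt m\,\rho_2(G,F)\le69\,m\delta.\tag{2}$$

Case 1: $\theta\le4\delta$. The array $S$ is not constant, because it is nonzero and its rows sum to zero. So Lemma A.3 applies under either assumption. After relabeling by a graph isomorphism, $\|S-S'\|_F\le5m\delta$. Lemma B.1 gives $Q\in\mathrm O(n)$ with $\|XQ-Y\|_F\le5m\delta$.

If $\det Q=-1$, take a unit vector $e$ with $|Xe|=\sigma(X)$, and replace $Q$ by $(I-2ee^T)Q$. This adds at most $2\sigma(X)=16m\theta\le64m\delta$ to the error, which proves (2).

Case 2: $\theta>4\delta$. Let $a$ be the least number greater than $4\delta$ among $\theta$ and the differences of $S$. Choose the scale with $t\le a<2t$. Since $t\le\theta$, we have $8\theta-7t\ge t$, and so $\omega_t^+(G)\ge t/2>\delta$. Hence $G$ and $F$ share an oriented pattern at scale $t$. Relabel $F$ so that both give the same triple $(\Gamma,Z,o)$, possibly for different shifts.

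Lemma A.2 gives $\|S-S'\|_\infty\le5\delta$. Both matrices are also within $t$ of $tZ$ entrywise. By Lemma B.1, some $Q\in\mathrm O(n)$ satisfies
$$\|XQ-Y\|_F\le\min\{5m\delta,\ 2mt\}.$$
Apply Lemma B.2 to $XQ$, which has the same $S$ and $\sigma$ as $X$. It shows that $XQ$ and $Y$ induce the same orientation of $U(Z)$. These orientations are $(\det Q)\,o$ and $o$. So $\det Q=1$, and (2) follows.

Inequality (2) reads $\rho_2\le207m^2d_O$. For $\delta=0$, it proves completeness.

*Reconstruction.* By the argument of Case 2 with $\delta=0$, some oriented measure is nonzero exactly when $\theta>0$. In that case the least scale with $\omega^+_t(G)>0$ is at most the least positive difference of $S$. Any oriented pattern at this scale gives $\Gamma$, $S$ and $o$ by Lemma A.2. Diagonalizing $S$ gives $X$ up to $\mathrm O(n)$, and $o$ selects the class under $\mathrm{SO}(n)$.

If $\theta=0$, recover $(\Gamma,S)$ by Lemma A.3. The graph then lies in a hyperplane, so its classes under $\mathrm O(n)$ and $\mathrm{SO}(n)$ coincide.

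*Time.* Computing $XX^T$ takes time $O(m^2n)$. The remaining work is on matrices of size at most $m\times m$, since $\theta=0$ whenever $n\ge m$. The number $\theta$ adds at most three scales to those in Lemma A.4.

To encode an oriented pattern, label $(\Gamma,Z)$ canonically and find generators of its automorphism group. The generators are obtained along a chain of point stabilizers from $O(m^2)$ further labelings with individually colored vertices (Mathon, 1979). If a generator reverses the orientation of $U(Z)$, both orientations give the same oriented pattern. Otherwise, the orientation transported to the canonical copy does not depend on the chosen isomorphism to that copy. Store its sign relative to the reduced echelon basis of $U(Z)$ in the canonical copy.

In total we use $m^{O(1)}$ operations and labelings, so Lemma A.4 gives both time bounds. □

## C PROOFS FOR THE INVARIANTS PGD AND SPD

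**Lemma C.1** (metric axioms). *$H$ is a metric on finite sets of records.*

***Proof.*** By definition, $H$ is the maximum, over the records $(k,w,x)$ of both sets, of
$$\min\Big\{w,\ \min_{(k,w',y)}\max\{|w-w'|,\ b(x,y)\}\Big\},\tag{3}$$
where the inner minimum is over the records of order $k$ in the other set. So $H$ is finite and symmetric, and it vanishes only for equal sets.

Suppose three sets have consecutive distances $\delta_1,\delta_2$. A record of weight greater than $\delta_1+\delta_2$ in the first set has a $\delta_1$-partner of weight greater than $\delta_2$ in the second. That record has a $\delta_2$-partner in the third set, which is a $(\delta_1+\delta_2)$-partner of the first record. The same holds in the opposite direction. □

**Lemma C.2** (stable poses). *Let two centered placements of a graph satisfy $|p_v-p'_v|\le\eta$ for all $v$. Let $A$ have order $k$ and $w_A(p)>5^k\eta$. Then $|w_A(p)-w_A(p')|\le5^k\eta$, and $|x^A_v(p)-x^A_v(p')|\le5^k\eta$ for all $v$.*

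***Proof.*** Rotations preserve weights and poses. We show by induction on $j\le k$ that $p'$ can be rotated so that the first $j$ Gram–Schmidt vectors of $p$ and $p'$ agree and $|p_v-p'_v|\le5^j\eta$ for all $v$. The case $j=0$ is the hypothesis.

Assume the claim for $j-1$, and put $\eta'=5^{j-1}\eta$. The space $W_{j-1}$ is common to both placements. So their values of $h_j$ and of $r_j$ differ by at most $\eta'$, and their values of $2h_j-r_j$ differ by at most $3\eta'$.

For the placement $p$, we have $h_j\ge2h_j-r_j>\eta'$. Hence the vector $e'_j$ for $p'$ is defined, and $|e_j-e'_j|\le2\eta'/h_j$. Since $\dim W_{j-1}^\perp\ge2$, there is a rotation $T$ in a plane of $W_{j-1}^\perp$ with $Te_j'=e_j$ and $\|T-I\|=|e_j-e'_j|$. Using $r_j<2h_j$, we get
$$|p_v-Tp'_v|\le|p_v-Tp_v|+\eta'\le\frac{2\eta'}{h_j}\,r_j+\eta'\le5\eta'.$$
This completes the induction.

Every term in the minimum defining $w_A$ has changed by at most $5^k\eta$. After the last rotation, both poses are images of the placements under the same 1-Lipschitz map. □

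For $0\le\delta<r_1$, build a *$\delta$-greedy* sequence $A$ by choosing $a_j$ with $h_j=r_j$ for as long as $j\le n-1$ and $r_j>\delta$. Then $w_A>\delta$, and the order $k$ satisfies $k=n-1$ or $r_{k+1}\le\delta$. The first column of $x^A$ is nonzero and sums to zero, so $x^A$ is not constant.

**Lemma C.3** (from poses to graphs). *If $A$ is $\delta$-greedy in $G$ and $y$ is a pose of $F$ of the same order $k$, then $\rho_\infty(G,F)\le2\beta(x^A,y)+2\delta$.*

***Proof.*** Assume $\beta=\beta(x^A,y)$ is finite, and relabel $F$ by an optimal isomorphism. Rotate $F$ so that its $k$ Gram–Schmidt vectors agree with those of $G$. If $k=n-1$, the poses are coordinates in one orthonormal basis, so $|p_v-p'_v|\le\beta$.

Otherwise, the projections of $p_v,p'_v$ to $W_k$ differ by at most $\beta$. Their components in $W_k^\perp$ have lengths at most $\delta$ and $\delta+\beta$. Add these three bounds. □

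***Proof of Theorem 4.3(c,d), and of (a) for PGD and SPD.*** Rotations and relabelings preserve the sets of records, and Lemma C.1 gives the metric axioms.

*Upper bounds.* After an optimal alignment and centering, corresponding vertices are within $\eta=2\rho_\infty$. Take a record of weight greater than $5^{n-1}\eta$ in either graph, and consider the same sequence in the other graph. By Lemma C.2, the weight $w_A$ and every row of the pose change by at most $5^{n-1}\eta$. Hence $\mathrm{sep}(x^A)/2$ also changes by at most this amount. Lemma A.1 gives $D\le3mn\beta$, so $b\le\beta$ for both invariants. The two records are therefore $5^{n-1}\eta$-partners, and $d_P,d_S\le2\rho_\infty$.

*Lower bound for PGD.* Put $\delta=5^{n-1}d_P(G,F)$. Assume that $G,F$ are combinatorially isomorphic or that $\delta=0$. If $r_1(G)\le\delta$, the records of order 0 show that $r_1(F)\le2\delta$, and so $\rho_\infty\le3\delta$.

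Otherwise, take a $\delta$-greedy sequence $A$. Its record has a $\delta$-partner, which comes from a pose $y$ of $F$ with $D(x^A,y)\le3mn\delta$. Lemma A.3 applies under either assumption, since $x^A$ is not constant. It gives $\beta(x^A,y)\le15mn^{3/2}\delta$. By Lemma C.3, $\rho_\infty\le32mn^{3/2}\delta$.

*Lower bound for SPD.* Put $\delta=5^{n-1}d_S(G,F)$ and $s=\mathrm{sep}(G)$. We may assume $\delta<s/4$. Then $r_1\ge s/2>\delta$, so a $\delta$-greedy sequence $A$ exists. Either $x^A$ is an isometric copy of $G$, or the projection to $W_k$ moves each vertex by at most $\delta$. In both cases $\mathrm{sep}(x^A)\ge s-2\delta>2\delta$. So the record of $A$ has weight greater than $\delta$ and has a $\delta$-partner. Lemma C.3 gives $\rho_\infty\le4\delta$.

For $\delta=0$, the two lower bounds prove completeness.

*Reconstruction.* A positive weight requires linearly independent base vectors. A 0-greedy sequence thus shows that the largest order of a record in either invariant is $\min\{\mathrm{rank}\,X,\ n-1\}$. Every pose of this order, padded by zero coordinates, is a rotated copy of $G$. SPD stores it directly, and Lemma A.3 recovers it from PGD.

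*Time.* For fixed $n$ there are $O(m^{n-1})$ sequences, so the bounds for PGD follow from Lemma A.4. Each record of SPD takes time $O(m^2)$, giving $O(m^{n+1})$ in total.

In formula (3) for SPD, the value $\beta(x,y)$ matters only if it is less than $w\le\mathrm{sep}(x)/2$. In that case the optimal isomorphism must match each row of $y$ with its unique nearest row of $x$. In time $O(m^2)$ we compute this map, test whether it is a graph isomorphism, and find its largest displacement. There are $O(m^{2n-2})$ pairs of records, so the total is $O(m^{2n})$. □

**Remark C.4** (bit complexity). For rational inputs of total length $\ell$, the values $d_O$ and $d_P$ can be computed within $2^{-j}$ on a Turing machine, with an extra factor polynomial in $\ell$ and $j$. Scales and records of weight below $2^{-j-O(1)}$ can be dropped. The matrices $S$, the poses and the weights can be replaced by rational approximations, with the error controlled by Lemma A.1 and (1). Orientations can be decided numerically, because the proof of Lemma B.2 gives a spectral gap and a uniform angle bound. Any basis computed deterministically from the canonical $Z$ can serve as the reference.

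Moreover, a nonzero $\rho_2$ is at least $2^{-\ell^{O(1)}}$. Indeed, if $G\not\cong F$, then under each isomorphism some Gram entry or some $n\times n$ minor of the centered coordinates differs, and these are rationals of polynomial length. So the metrics can also be computed to any fixed relative accuracy in the model of Theorem 5.1. ∎

## D PROOFS OF THE LOWER BOUNDS

***Proof of Theorem 5.1(a).*** It suffices to test isomorphism of connected graphs $\Gamma_1,\Gamma_2$ with $h\ge2$ vertices each. Put $m=2h+1$ and $\eta=2^{-m}$. On a line, form $G$ by placing $\Gamma_1$ within $\eta$ of $0$, placing $\Gamma_2$ within $\eta$ of $1$, and adding an isolated vertex at $3$. Form $F$ in the same way with $\Gamma_1,\Gamma_2$ exchanged. These graphs are combinatorially isomorphic.

If $\Gamma_1,\Gamma_2$ are isomorphic, then $\rho_2\le\rho_\infty\le2\eta$. Otherwise, every isomorphism takes $\Gamma_1$ to $\Gamma_1$ and matches the isolated vertices. It changes some distance by at least $1-2\eta$, so $\rho_\infty\ge1/4$ and $\rho_2\ge1/(4\sqrt m)$. For large $m$, this gap exceeds any fixed polynomial. □

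For (b) and (c), we first pass to sparse modular equations. Below, $C$ and $C'$ are absolute constants, and $\ell$ is sufficiently large.

**Lemma D.1** (sparse equations). *An instance of $\mathrm{CVP}_c$ can be converted in polynomial time into a system $\Sigma$ in $s\le\ell^C$ unknowns, with equations*
$$z_i=\alpha z_j+\alpha'z_{j'}+\kappa,\qquad\alpha,\alpha',\kappa\in\{0,\pm1\},$$
*in which each unknown occurs at most three times, such that the following holds.*

- *For a YES instance, $\Sigma$ has an integer solution with $\|z\|_\infty\le\ell^C$.*
- *For a NO instance and $4\le q\le\ell^{c-1}$, every solution modulo $q$ has an unknown at distance at least $q/4$ from $q\mathbb Z$.*

***Proof.*** If $|B\xi-y|\le r$, Cramer's rule gives $|\xi_i|<2^{3\ell^2}$. Consider the equations
$$\sum_{i'}B_{ii'}\sum_{0\le j<3\ell^2}2^j\xi_{i'j}\;-\;y_i\;-\sum_{0\le j\le\log_2r}2^je_{ij}=0,\qquad i=1,\dots,k,$$
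in unknowns $\xi_{i'j},e_{ij}$. For a YES instance, signed binary digits give a solution with entries in $\{0,\pm1\}$. Conversely, an integer solution with entries at most $K$ in absolute value gives a lattice point within $2\sqrt k\,Kr$ of $y$.

Expand the coefficients and constants in signed binary. Each equation becomes $\sum_{j=0}^h2^j\Lambda_j=0$, where $h\le\ell^{O(1)}$ and each affine form $\Lambda_j$ has its coefficients and constant in $\{0,\pm1\}$. This equation holds exactly when there are integer carries with
$$\gamma_0=\gamma_{h+1}=0,\qquad\Lambda_j+\gamma_j=2\gamma_{j+1}.$$
By induction, every carry is at most $\max_j|\Lambda_j|$ in absolute value.

Introduce unknowns for partial sums to reach the required form. Replace each repeated unknown by a chain of equal copies, and fill slots with zero coefficient by fresh unknowns. The size of the system, and of its solution for a YES instance, is bounded by a fixed power of $\ell$.

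Suppose a solution modulo $q$ has representatives with all $|z_i|<q/4$. The two sides of each equation then differ by less than $3q/4+1\le q$, so they are equal as integers. This gives a lattice point within $\sqrt k\,qr/2\le\ell^cr$ of $y$, which excludes a NO instance. □

Fix an integer $a$, to be chosen later, and put $L=\ell^a$. For $p\in\{2,3,5,7\}$, let $\nu_p$ be the least power of $p$ that is at least $L$. Set
$$q_1=\nu_2\nu_3,\qquad q_2=\nu_5\nu_7,\qquad q=q_1q_2.$$
Then $L^2\le q_j\le35L^2$ and $L^4\le q\le210L^4$.

**Lemma D.2** (isomorphisms as solutions). *One can construct in polynomial time connected graphs $\Gamma,\Gamma'$ on $m\le L^2\ell^{C'}$ vertices, with degrees bounded by an absolute constant, such that the following holds.*

- *For each unknown $z_i$, both graphs contain two sets of vertices, called polygons, labeled by $\mathbb Z_{q_1}$ and $\mathbb Z_{q_2}$. All polygons are disjoint.*
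- *The isomorphisms $\Gamma\to\Gamma'$ correspond to the solutions $z$ of $\Sigma$ modulo $q$. The isomorphism for $z$ adds $z_i$ to the labels in both polygons of $z_i$.*

***Proof.*** We first build directed graphs with colored arcs from two kinds of pieces.

A *layer* is a finite abelian group with one or two chosen generators. For each generator $g$, it has the arcs $\xi\to\xi+g$ in a color used nowhere else. The trivial group has one loop. A color-preserving isomorphism maps each layer to its copy by a translation.

A *link* from a layer $M$ to a layer $M'$ is given by a homomorphism $\varphi:M\to M'$ and an *offset* $\kappa\in M'$. Choose subgroups $0=K_0<\dots<K_h=\ker\varphi$ with prime indices, and add the layers $M/K_1,\dots,M/K_h$. Add the arcs $\xi+K_j\to\xi+K_{j+1}$ and $\xi+K_h\to\varphi(\xi)+\kappa$, with a new color for each step. Translations by $\psi$ on $M$ and by $\psi'$ on $M'$ extend to an isomorphism from the link with offset $0$ to the link with offset $\kappa$ exactly when
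$$\psi'=\varphi(\psi)+\kappa,\tag{4}$$
and the extension is then unique.

For each unknown, take four residue layers $\mathbb Z_{\nu_p}$ and two polygon layers $\mathbb Z_{q_1},\mathbb Z_{q_2}$. Link each polygon to its two residue layers by reduction. Also link both polygons to one trivial layer, and link the trivial layers of consecutive unknowns.

For each equation $z_i=\alpha z_j+\alpha'z_{j'}+\kappa$ and each $p$, take a layer $\mathbb Z_{\nu_p}^2$. Link it to the layers $\mathbb Z_{\nu_p}$ of $z_j$, $z_{j'}$ and $z_i$ by the maps sending $(\xi,\xi')$ to $\xi$, $\xi'$ and $\alpha\xi+\alpha'\xi'$. In the second graph, the last link has offset $\kappa$. All other offsets in both graphs are zero. By (4) and the Chinese remainder theorem, the color-preserving isomorphisms are exactly those claimed.

Both graphs are connected when directions are ignored. Their degrees are bounded, because each layer takes part in a bounded number of links and all prime indices are at most 7. There are $O(s\log L)$ layers and colors, and each layer has $O(L^2)$ elements.

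To obtain simple graphs, number the colors from 1. Replace each arc $v\to v'$ of color $j$ by a path $v,w,w',v'$, with pendant paths of lengths $2j$ at $w$ and $2j+1$ at $w'$. Repeated deletion of leaves removes exactly the pendant paths. So the old vertices, arcs, colors and directions are determined by the new graph, and the isomorphisms are unchanged. Finally, $m=O(L^2s^2\log^2L)\le L^2\ell^{C'}$ once $\ell$ is large in terms of $a$. □

***Proof of Theorem 5.1(b).*** Take $c=4a+2$, so that $q\le\ell^{c-1}$. Test by integer linear algebra whether $\Sigma$ is solvable modulo $q$. If not, answer NO. Otherwise $\Gamma,\Gamma'$ are isomorphic, and we place both in $\mathbb C^s=\mathbb R^{2s}$.

Choose integers with $\lambda_1q_2-\lambda_2q_1=1$. Put the vertex $\xi\in\mathbb Z_{q_j}$ of a polygon of $z_i$ at the point $\exp(2\pi\mathrm i\lambda_j\xi/q_j)$ of the $i$-th coordinate plane. Since $\gcd(\lambda_j,q_j)=1$, each polygon is regular. Put all other vertices at the origin; coincident vertices are separated below.

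The isomorphism for a solution $z$ multiplies the two polygons of $z_i$ by the numbers $\zeta_j=\exp(2\pi\mathrm i\lambda_jz_i/q_j)$, $j=1,2$. They satisfy
$$\zeta_1/\zeta_2=\exp(2\pi\mathrm iz_i/q).$$
So the relative rotation of two polygons with $O(\sqrt q)$ vertices records $z_i$ modulo $q$.

For a YES instance, take the small solution and rotate each plane by its $\zeta_1$. Every vertex comes within $2\pi\ell^C/q$ of its image. Hence $\rho_\infty\le2\pi\ell^C/q$.

For a NO instance, every isomorphism has a plane with $|\zeta_1-\zeta_2|\ge\sqrt2$, by Lemma D.1. Let $w\mapsto Tw+\mathbf v$ be the restriction of any rigid motion to this plane. Regard $T,\zeta_1,\zeta_2$ as real linear maps from the plane to $\mathbb R^{2s}$. Summing over the vertices of the $j$-th regular polygon gives
$$\sum_w|Tw+\mathbf v-\zeta_jw|^2=\frac{q_j}2\|T-\zeta_j\|_F^2+q_j|\mathbf v|^2.$$
Since $\|\zeta_1-\zeta_2\|_F=\sqrt2\,|\zeta_1-\zeta_2|\ge2$, some $j$ has $\|T-\zeta_j\|_F\ge1$. Thus $\rho_2\ge L/\sqrt{2m}\ge\ell^{-C'}$.

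Now move every vertex by at most $1/q$ to obtain distinct rational points of polynomial bit length. This changes $\rho_2$ and $\rho_\infty$ by at most $2/q$. For large $a$,
$$\text{YES}\ \Rightarrow\ \rho_2\le\rho_\infty\le9\ell^{C-4a},\qquad\text{NO}\ \Rightarrow\ \rho_\infty\ge\rho_2\ge\tfrac12\ell^{-C'}.$$
The ratio of these bounds is $\ell^{4a-C-C'}/18$, whereas $m^{2-\varepsilon}\le\ell^{4a-2a\varepsilon+2C'}$. Choose $a$ with $2a\varepsilon>C+3C'+1$. An approximation within $O(m^{2-\varepsilon})$ then separates the two cases for all large $\ell$. □

***Proof of Theorem 5.1(c).*** Add an unknown $z_0$ with the equation $z_0=0$. Repeat Lemma D.2 using only the primes 2 and 3, the modulus $q=q_1\ge L^2$, and one polygon per unknown. Place the vertex $\xi$ of every polygon at $\exp(2\pi\mathrm i\xi/q)$ in one fixed plane of $\mathbb R^n$, and all other vertices at the origin. As before, answer NO if the system is unsolvable modulo $q$.

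For a YES instance, the identity motion gives $\rho_\infty\le2\pi\ell^C/q$. For a NO instance, every isomorphism fixes the polygon of $z_0$ and multiplies another polygon by some $\zeta$ with $|\zeta-1|\ge\sqrt2$. The computation in part (b), applied to these two polygons, gives $\rho_2\ge\ell^{-C'}$.

After the same perturbation, the ratio of the bounds is at least $\ell^{2a-C-C'}/18$, whereas $m^{1-\varepsilon}\le\ell^{2a-2a\varepsilon+C'}$. The same choices of $a$ and $c$ separate the two cases. □
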